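\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Convolutional neural networks for causal inference:\\
the sharp smoothness condition and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional neural networks (CNN) can be used to adjust for confounding by a history of $d$ covariates. Ghasempour, Moosavi and de Luna showed that augmented inverse probability weighting with CNN fits gives uniformly valid inference when the smoothness indices $\beta_\mu$ and $\beta_p$ of the outcome regressions and the propensity score both exceed $d/2+2$. We study nuisance functions built from pooled local features of length $s$, where $s=d$ covers their model. We construct CNN fits, not using the smoothness indices, for which $\max(\beta_\mu,\beta_p)>s/2$ suffices, uniformly in $d$ and in the covariate distribution. With at least two features and $d\ge2s$, this condition is necessary for any estimator to be uniformly root-$n$ asymptotically normal. Below the threshold, the minimax rate is $n^{-(\beta_\mu+\beta_p)/(2\min(\beta_\mu,\beta_p)+s)}$, and the same estimator attains it without logarithmic loss. For equal indices, ordinary penalized CNN fits without sample splitting are already rate optimal. Thus, in contrast to H\"older models, higher-order corrections cannot improve on them.
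\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) searches for the same short pattern at every position of its input. It is therefore a natural tool for confounder adjustment when the pre-treatment covariates form a long history $X=(X_1,\dots,X_d)$. \citet{gml} proposed CNN fits of the nuisance functions in the augmented inverse probability weighting (AIPW) estimator of \citet{rrz}. Building on \citet{flm}, their main result (Theorem~3) gives uniformly valid and efficient inference when $d$ is fixed and the smoothness indices $\beta_\mu$ of the outcome regressions and $\beta_p$ of the propensity score both exceed $d/2+2$. The nearly minimax regression rates for CNN of \citet{oono}, \citet{yz} and \citet{yfz} lower the smoothness threshold for an $n^{-1/4}$ fit to $d/2$. These conditions concern generic functions of $d$ variables, and become prohibitive for long histories.

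We consider nuisance functions of the form that motivates a CNN: smooth features of $s$ consecutive covariates are pooled over time, by a maximum or a mean, and then combined. For max-pooling models of this kind, \citet{kkw} obtained classification rates whose exponent is free of the input dimension. Other structural assumptions have been used for causal inference with neural networks by \citet{du} and \citet{schulte}. To our knowledge, the smoothness needed for causal inference in a pooling model has not been determined. For H\"older classes in $s$ variables, higher-order estimators improve on standard AIPW, and the threshold is $\beta_\mu+\beta_p=s/2$ \citep{robins09,liu}. AIPW is optimal over structure-agnostic neighbourhoods of given fits \citep{bkw,jin}, but that gives no lower bound for a smoothness model.

In this paper we show that CNN based AIPW estimation yields uniformly valid inference, for histories of any length, whenever
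\begin{equation}\label{threshold}
\max(\beta_\mu,\beta_p)>s/2 .
\end{equation}
The other index may be arbitrarily small. If the model allows two features and $d\ge 2s$, no estimator is uniformly root-$n$ asymptotically normal when \eqref{threshold} fails. When both indices are below $s/2$, the minimax rate is
\begin{equation}\label{rate}
n^{-(\beta_\mu+\beta_p)/\{2\min(\beta_\mu,\beta_p)+s\}},
\end{equation}
and our estimator attains it adaptively. For unequal indices, \eqref{rate} is polynomially faster than the product of the two nuisance rates, which is the usual bound \citep{dml}.

The closest earlier threshold is due to \citet{bradic}, who found the analogue of \eqref{threshold} for an approximately sparse partially linear model. Their lower bound uses a dictionary much larger than the sample, and its exponent involves only the larger index. Ours uses two windows of fixed length, in which max pooling hides a rank-one signal; the second moment calculation is the one familiar from spiked matrix models \citep{perry}. That one simple nuisance function can suffice is also known from balancing methods, see \citet{hw} for the outcome regression and \citet{ws} for a sparse propensity score. From the latter we borrow the use of an auxiliary sample. \citet{gu1} balance differences of functions from a given black-box class; for neural networks their bound gives the root-$n$ rate when the ratio of smoothness to dimension is at least one. \citet{gu2} continues this work, with an application to undersmoothed networks. We use a balancing inequality like that of \citet{gu1}, but for both nuisance functions and all network sizes at once. It is enforced by the boosting argument of \citet{hkrr}, with a complexity penalty in the manner of \citet{barron}.

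Section~2 introduces the causal parameters, the model and the networks, and states the results. Section~3 discusses their scope. All proofs are in the Appendix.

\section{Theory and method}

\subsection{Causal parameters and uniformly valid inference}

Let $T\in\{0,1\}$ be a treatment with potential outcomes $Y(0)$ and $Y(1)$. The parameters of interest are the average causal effect $\tau=\E\{Y(1)-Y(0)\}$ and the effect among the treated, $\tau_\tr=\E\{Y(1)-Y(0)\mid T=1\}$.

\begin{assumption}\label{a1}
We observe $n$ independent copies of $Z=(X,T,Y)$, where $X\in[-1,1]^d$ and $Y=Y(T)\in[-1,1]$. For $t=0,1$, $Y(t)$ is independent of $T$ given $X$.
\end{assumption}

Write $\mu_t(x)=\E(Y\mid T=t,X=x)$, $\pi_t(x)=P(T=t\mid X=x)$, $p=\pi_1$, $\omega_t=1/\pi_t$ and $D_t=1\{T=t\}$. With $\theta_t=\E\mu_t(X)$ we have $\tau=\theta_1-\theta_0$ and $\tau_\tr=(\E Y-\theta_0)/\E T$.

Fix a window length $s\le d$, a number of features $m$, a radius $R\ge1$, and a power of two $M\ge4$. The H\"older ball $\cH^\alpha_k$ consists of the functions on $[-1,1]^k$ whose derivatives up to order $l=\lceil\alpha\rceil-1$ are bounded by $R$, those of order $l$ being $(\alpha-l)$-H\"older with constant $R$ for the maximum norm. Let $\cF(\alpha)$ be the class of functions
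\begin{equation}\label{model}
f(x)=G(y_1,\dots,y_m),\qquad
y_c=\operatorname*{pool}_{1\le j\le d-s+1} g_c(x_j,\dots,x_{j+s-1}).
\end{equation}
Here each pool is a maximum or a mean, $g_c\in\cH^\alpha_s$ with $|g_c|\le1$, and $G\in\cH^{\alpha'}_m$ with $\alpha'=\max(1,\alpha m/s)$. The last condition says that $G$ is Lipschitz and no harder to approximate than the features.

\begin{assumption}\label{a2}
The functions $\mu_0,\mu_1$ belong to $\cF(\beta_\mu)$ and take values in $[-1,1]$. The function $p$ belongs to $\cF(\beta_p)$ and takes values in $[1/M,1-1/M]$. Moreover, $\operatorname{Var}(Y\mid T,X)\ge1/M$.
\end{assumption}

Let $\cP_d$ be the set of distributions satisfying Assumptions~\ref{a1} and~\ref{a2}, and let $\cP=\bigcup_{d\ge s}\cP_d$. The distribution of $X$ is unrestricted. Note that $\omega_t\in\cF(\beta_p)$ for a larger radius: compose $G$ or $1-G$ with a fixed smooth, compactly supported function equal to $1/y$ on $[1/M,1]$. We use the notation
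\[
\beta=\min(\beta_\mu,\beta_p),\quad \gamma=\max(\beta_\mu,\beta_p),\quad
r(\alpha)=n^{-\alpha/(2\alpha+s)},
\]
and $r_\mu=r(\beta_\mu)$, $r_p=r(\beta_p)$. The $L^2(P)$ norm is $\norm\cdot$. Averages over the sample and over a subsample $I$ are $\E_n$ and $\E_I$.

Put $\psi_t=\mu_t+D_t\omega_t(Y-\mu_t)$, and let $\hat\psi_t$ be the same expression with fits $\hat\mu_t,\hat\omega_t$. The AIPW estimators are
\[
\hat\theta_t=\E_n\hat\psi_t,\qquad \hat\tau=\hat\theta_1-\hat\theta_0,\qquad
\hat\tau_\tr=(\E_nY-\hat\theta_0)/\bar T,
\]
where $\bar T=\max\{\E_nT,1/(2M)\}$. The nonparametric efficiency bounds \citep{hahn} are
\[
V=\E(\psi_1-\psi_0-\tau)^2,\qquad V_\tr=\E(Y-\psi_0-\tau_\tr T)^2/(\E T)^2 .
\]
We estimate them by $\hat V=\E_n(\hat\psi_1-\hat\psi_0-\hat\tau)^2$ and $\hat V_\tr=\E_n(Y-\hat\psi_0-\hat\tau_\tr T)^2/\bar T^2$. The following standard fact reduces inference to a bound on a remainder.

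\begin{prop}\label{prop}
Suppose that the fits are uniformly bounded and that, for $t=0,1$ and uniformly over $\cP$,
\[
\E|\hat\theta_t-\E_n\psi_t|\le\epsilon_n,\qquad \E\,\E_n(\hat\psi_t-\psi_t)^2\to0 .
\]
Then $\sup_\cP\E|\hat\tau-\tau|=O(n^{-1/2}+\epsilon_n)$. If $\epsilon_n=o(n^{-1/2})$, then
\begin{equation}\label{clt}
\sup_{P\in\cP}\sup_{y\in\mathbb R}\big|P\{\sqrt n(\hat\tau-\tau)\le y\sqrt V\}-\Phi(y)\big|\to0,
\end{equation}
where $\Phi$ is the standard normal distribution function, and \eqref{clt} also holds with $\hat V$ in place of $V$. In particular, Wald intervals have uniformly correct asymptotic coverage. The same statements hold for $\tau_\tr$.
\end{prop}

\subsection{Convolutional neural networks}\label{cnn}

A network consists of parallel convolutional branches and a head. Each branch starts from the single channel $h^0=x$. Its layer $l$ has filter length $S_l$ and computes, for every channel $c$,
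\[
h^l_{j,c}=\sigma\Big(v^l_c+\sum_{i=0}^{S_l-1}\sum_{c'}w^l_{i,c,c'}\,h^{l-1}_{j+i,c'}\Big),
\qquad \sigma(y)=\max(y,0),
\]
at all positions $j$ where the right side is defined. Each channel of the last layer is pooled over $j$ by a maximum or a mean. The head is a feed-forward network on the pooled values. Each of its units is an affine function of some pooled values and earlier units, possibly followed by $\sigma$, and the output unit is affine.

The size $W(f)$ of a network $f$ is its number of weights and biases, a shared parameter being counted once. Parameters have finite precision: with $b=\lceil\log^2n\rceil$, they belong to $\G=\{j2^{-b}:j\in\mathbb Z,\ |j|\le4^b\}$. Let $\cC$ be the finite set of such networks of size at most $n$, and put
\[
q(f)=W(f)\,b/n .
\]
Placing branches side by side represents $f\pm g$ with size at most $W(f)+W(g)+3$. Negation does not change the size. Multiplication by an element of $\G$ adds a bounded number of parameters. So does the projection $\clip_J(y)=u+\sigma(y-u)-\sigma(y-v)$ on an interval $J=[u,v]$ with $u,v\in\G$.

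\begin{assumption}\label{a3}
The target $f^*$ takes values in an interval $J\subset[-M,M]$ with endpoints in $\G$. For a constant $K$ and all $f$ with values in $J$, the loss $\ell$ satisfies $|\ell(f,z)-\ell(f^*,z)|\le K|f(x)-f^*(x)|$ and
\[
K^{-1}\norm{f-f^*}^2\le\E\{\ell(f,Z)-\ell(f^*,Z)\}\le K\norm{f-f^*}^2 .
\]
\end{assumption}

This holds, with $K$ depending only on $M$, for the following choices. The last is the Riesz regression loss \citep{riesz}.
\begin{equation}\label{losses}
\begin{array}{lll}
f^*=\mu_t: & \ell=D_t(Y-f)^2, & J=[-1,1],\\
f^*=p: & \ell=(T-f)^2, & J=[1/M,1-1/M],\\
f^*=\omega_t: & \ell=D_tf^2-2f, & J=[1,M].
\end{array}
\end{equation}
The penalized fit on a subsample $A$ is
\begin{equation}\label{fit}
\hat f=\argmin\{\E_A\ell(f,Z)+\lambda q(f): f\in\cC \text{ takes values in } J\}.
\end{equation}
Throughout, $\lambda$ is any constant exceeding a value that depends only on $M$ and $K$. Ties and other choices are resolved by a fixed enumeration of $\cC$. We study two estimators.

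\paragraph{The plain estimator.} Fit $\mu_0,\mu_1$ and $p$ by \eqref{losses}--\eqref{fit} on the whole sample, and use $\hat\omega_1=1/\hat p$ and $\hat\omega_0=1/(1-\hat p)$. This is the strategy of \citet{gml}, with the architecture selected from $\cC$ by the data.

\paragraph{The boosted estimator.} Split the sample into equal parts $A,B,I$; we take $n$ to be a multiple of three, discarding at most two observations. For each $t$, compute initial fits $\tilde\mu$ of $\mu_t$ and $\tilde\omega$ of $\omega_t$ on $A$ by \eqref{losses}--\eqref{fit}. Define $\norm g_*^2=\E_Bg^2+\E_Ig^2$ and the scores
\begin{align*}
S_\omega(f,g)&=\E_I[(1-D_tf)g],\\
S_\mu(f,g)&=\E_B[D_t(Y-\tilde\mu)g]-\E_I[(f-\tilde\mu)g/\tilde\omega].
\end{align*}
Given a score $S$, an interval $J$ and a starting network $f$, repeat the following step at most $n$ times. If some $g\in\cC$ satisfies
\begin{equation}\label{rule}
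S(f,g)>2\norm g_*^2+2\lambda q(g),
\end{equation}
replace $f$ by $\clip_J(f+g)$; otherwise stop. Let $\hat\omega_t$ be the result for $S_\omega$, $J=[1,M]$ and start $\tilde\omega$. Let $\hat\mu_t$ be the result for $S_\mu$, $J=[-3M,3M]$ and start $\tilde\mu$. These fits give $\hat\psi_t$ on $I$. Rotating the roles of $A,B,I$ gives $\hat\psi_t$ on the rest of the sample.

In words, we add parallel branches until no network, of any size, detects a residual imbalance larger than its own noise level. The final fits are again CNN. The score $S_\mu$ is built so that $\hat\mu_t$ does not use the treatments or outcomes in $I$. Neither estimator uses $\beta_\mu,\beta_p,s,m$ or $R$.

\subsection{Main results}

Constants, including those hidden in $\lesssim$, may depend on the smoothness indices and on the other fixed quantities, but never on $n$, $d$ or $P$. All statements are for $n$ larger than such a constant. We begin with approximation and estimation of a single nuisance function.

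\begin{theorem}\label{t1}
Let $\alpha>0$, $0<\varepsilon<1$ and $f\in\cF(\alpha)$. For every $H\in[n^\varepsilon,n]$ there is $f_H\in\cC$ with
\[
q(f_H)\lesssim H/n,\qquad \norm{f-f_H}_\infty\lesssim H^{-\alpha/s}.
\]
If $f$ takes values in an interval with endpoints in $\G$, we may take $f_H$ with values in that interval.
\end{theorem}

\begin{theorem}\label{t2}
Let $f^*\in\cF(\alpha)$, let Assumption~\ref{a3} hold, and let $A$ be a fixed set of at least $n/3$ indices. With probability at least $1-4/n$, the fit \eqref{fit} satisfies
\[
\norm{\hat f-f^*}^2+\E_A(\hat f-f^*)^2+q(\hat f)\lesssim r(\alpha)^2 .
\]
\end{theorem}

The absence of logarithmic factors is inherited from the approximation theorem of \citet{nagler} for fully connected networks. These rates give the following result for the plain estimator.

\begin{theorem}\label{t3}
For the plain estimator and $t=0,1$,
\[
\sup_{P\in\cP}\E|\hat\theta_t-\E_n\psi_t|\lesssim r_\mu^2+r_\mu r_p .
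\]
Proposition~\ref{prop} applies with this bound. In particular, inference on $\tau$ and $\tau_\tr$ is uniformly valid and efficient if $\beta_\mu>s/2$ and $\beta_\mu\beta_p>s^2/4$.
\end{theorem}

Our main result removes the product condition, and lets either nuisance function be the smooth one. Define
\[
\delta_n=\begin{cases}
n^{-(\beta_\mu+\beta_p)/(2\beta+s)},&\gamma<s/2,\\
n^{-1/2}\log n,&\gamma=s/2,\\
n^{-2\gamma/(2\gamma+s)},&\gamma>s/2.
\end{cases}
\]

\begin{theorem}\label{t4}
Let $\beta_\mu,\beta_p>0$. For the boosted estimator and $t=0,1$,
\[
\sup_{P\in\cP}\E|\hat\theta_t-\E_n\psi_t|\lesssim\delta_n+n^{-1/2}r(\beta).
\]
Proposition~\ref{prop} applies with this bound. In particular, inference on $\tau$ and $\tau_\tr$ is uniformly valid and efficient if $\max(\beta_\mu,\beta_p)>s/2$. If $\max(\beta_\mu,\beta_p)<s/2$, the mean absolute errors of $\hat\tau$ and $\hat\tau_\tr$ are bounded by a constant times \eqref{rate}.
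\end{theorem}

Finally, neither the condition nor the rate can be improved.

\begin{theorem}\label{t5}
Let $m\ge2$ and let $d=d_n\ge2s$ be any sequence.
\begin{enumerate}
\item[(a)] With the infimum taken over all estimators,
\[
\inf_{\tilde\tau}\sup_{P\in\cP_d}\E|\tilde\tau-\tau|\gtrsim n^{-1/2}+n^{-(\beta_\mu+\beta_p)/(2\beta+s)} .
\]
\item[(b)] If $\max(\beta_\mu,\beta_p)\le s/2$, there are no estimators $\tilde\tau$ and uniformly bounded numbers $V_n(P)>0$ for which
\[
\sup_{P\in\cP_d}\sup_y\big|P\{\sqrt n(\tilde\tau-\tau)\le y\sqrt{V_n(P)}\}-\Phi(y)\big|\to0 .
\]
\end{enumerate}
Both statements also hold for $\tau_\tr$, and remain true when the distribution of $X$ is known. For $m\ge4$, that distribution can be taken uniform on a box determined by $d$ and $s$.
\end{theorem}

\begin{remark}
For $s=d$ and $G(y)=y_1$, the class $\cF(\alpha)$ with $R=d$ contains the Sobolev ball used by \citet{gml}. In their model, Theorem~\ref{t4} thus replaces $\min(\beta_\mu,\beta_p)>d/2+2$ by $\max(\beta_\mu,\beta_p)>d/2$. The gain is much larger for local features. With $d=80$ and $s=3$, their condition asks for more than $42$ derivatives of both nuisance functions. Theorem~\ref{t4} asks that the features of one of them have smoothness above $3/2$.
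\end{remark}

\begin{remark}
Let $m\ge2$, $d\ge2s$ and $\beta_\mu=\beta_p$. By Theorems~\ref{t3} and~\ref{t5}, the plain estimator attains the minimax rate $n^{-1/2}+n^{-2\beta/(2\beta+s)}$ for every $\beta>0$. The familiar requirement that the nuisance functions be estimable at rate $o(n^{-1/4})$ is then necessary for uniform root-$n$ asymptotic normality. In a H\"older model in $s$ variables, $\beta>s/4$ would be enough \citep{liu}. The difference comes from the maximum, which creates an interaction between two windows that is as large as the features themselves.
\end{remark}

\section{Discussion}

When confounding acts through pooled local features, the smoothness needed for valid inference is determined by the length of the features, whatever the length of the history. For $m\ge2$ and $d\ge2s$ we have found the exact condition for uniform root-$n$ asymptotic normality. We have also found the minimax rate up to constants, except on the line $\beta<\gamma=s/2$, where our bounds differ by a factor $\log n$. The upper bounds use the model only through the conclusion of Theorem~\ref{t1} for $\mu_t$, $p$ and $\omega_t$. They therefore extend to other classes with the same approximation property.

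Some limits of the results should be noted. Our networks have several channels, global pooling and parameters of finite precision, and so differ from the parallel single-channel networks analysed by \citet{gml}. As in that paper, the theory concerns exact optimization, and we make no claim about gradient methods. Efficiency refers to the bound for the unrestricted model. Theorem~\ref{t5} does not cover a single feature, mean pooling alone, or $d<2s$. Some restriction is needed, since for ordinary H\"older classes with a regular covariate density, higher-order estimators require less than \eqref{threshold}.

\section{Appendix}

\subsection{Preliminaries}

\begin{lemma}\label{conc}
Let $n/3\le n'\le n$ and let $f$ range over a fixed subset of $\cC$. Each of the following bounds holds for all $f$ simultaneously with probability at least $1-2/n$, where $C$ depends only on $K$.
\begin{enumerate}
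\item[(a)] Suppose that, given a $\sigma$-field $\mathcal G$, the variables $\xi_1(f),\dots,\xi_{n'}(f)$ are independent and centred, and that $|\xi_i(f)|\le Ka_i(f)$ with $\mathcal G$-measurable $a_i(f)$. Then
\[
\Big|\frac1{n'}\sum_i\xi_i(f)\Big|\le\frac1{2n'}\sum_ia_i(f)^2+Cq(f).
\]
\item[(b)] Suppose that the functions $h_f$ are nonrandom, $|h_f|\le K$ and $\E h_f^2\le K\E h_f$. Then
\[
\Big|\frac1{n'}\sum_{i\le n'}h_f(Z_i)-\E h_f\Big|\le\frac12\E h_f+Cq(f).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
An architecture of size $W$ is specified by $O(W)$ integers in $\{0,\dots,W\}$: the numbers of branches, layers and channels, the filter lengths, the pooling types, and the types and predecessors of the head units. Its parameters can be chosen in $(2\cdot4^b+1)^W$ ways. For $W\le n$ there are thus at most $e^{C'Wb}$ networks of size $W$, with $C'$ absolute. Hence $\sum_{f\in\cC}e^{-\kappa nq(f)}\le1/n$ for an absolute constant $\kappa$.

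Put $u=\kappa nq(f)$. Outside an event of probability $2e^{-u}$, Hoeffding's inequality bounds the left side of (a) by $K\{2u\sum_ia_i(f)^2\}^{1/2}/n'$. Likewise, Bernstein's inequality bounds the left side of (b) by $(2Ku\E h_f/n')^{1/2}+2Ku/n'$. The inequality $xy\le(x^2+y^2)/2$ and a union bound complete the proof.
\end{proof}

In the proofs of Theorems~\ref{t3} and~\ref{t4} we fix $t$ and omit it from the notation. For fits $\hat\mu,\hat\omega$ used on a set $I$, direct expansion gives $\E_I(\hat\psi-\psi)=R_1+R_2-R_3$, where
\begin{equation}\label{dec}
\begin{gathered}
R_1=\E_I[D(\hat\omega-\omega)(Y-\mu)],\qquad
R_2=\E_I[(1-D\omega)(\hat\mu-\mu)],\\
R_3=\E_I[D(\hat\omega-\omega)(\hat\mu-\mu)].
\end{gathered}
\end{equation}
All our fits are bounded by construction. Events of probability $O(1/n)$ therefore contribute $O(1/n)$ to the expectations below. Also $|\hat\psi-\psi|\lesssim|\hat\mu-\mu|+|\hat\omega-\omega|$, so the second hypothesis of Proposition~\ref{prop} follows from consistency of the fits in the empirical norm.

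\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Put $\phi=\psi_1-\psi_0-\tau$, $\phi_\tr=(Y-\psi_0-\tau_\tr T)/\E T$ and $e_t=\hat\theta_t-\E_n\psi_t$. Both $\phi$ and $\phi_\tr$ are centred and uniformly bounded. Conditioning on $(X,T)$ shows that their variances $V,V_\tr$ are at least $1/M$. We have $\hat\tau-\tau=\E_n\phi+e_1-e_0$. By Chebyshev's inequality, $\bar T=\E_nT$ with probability $1-O(1/n)$, and then
\[
\hat\tau_\tr-\tau_\tr=(\E T\cdot\E_n\phi_\tr-e_0)/\bar T .
\]
The risk bounds follow. If $\epsilon_n=o(n^{-1/2})$, the Berry--Esseen theorem and $\E|\bar T-\E T|\lesssim n^{-1/2}$ give \eqref{clt} for both parameters. Finally, by boundedness,
\[
|\hat V-\E_n\phi^2|\lesssim\E_n|\hat\psi_1-\psi_1|+\E_n|\hat\psi_0-\psi_0|+|\hat\tau-\tau| .
\]
Thus $\hat V/V\to1$ in probability, uniformly over $\cP$. The same argument applies to $\hat V_\tr$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

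\begin{proof}
We use Theorem~3.1 of \citet{nagler}. It states that for $a>0$ and $k\ge1$ there are constants $A_0,C$ with the following property. For all integers $N\ge2$ and $L\ge1$, every function in the unit H\"older ball of order $a$ on $[0,1]^k$ is within $C(N^2L^2\log N)^{-a/k}$, in supremum norm, of a fully connected ReLU network with width at most $A_0N$, depth $A_0L$ and parameters in $[-1,1]$. After affine rescaling the same holds for $\cH^a_k$, with parameters bounded by a constant.

Take $L=\lceil(\log n)/(4A_0)\rceil$ and $N=\lceil(H/\log^3n)^{1/2}\rceil$. Since $H\ge n^\varepsilon$, we have $\log N\asymp\log n$. The error is therefore $O(H^{-a/k})$, and the number of parameters is $O(N^2L)=O(H/b)$. By induction over the layers, rounding every parameter to $\G$ changes the output on the cube by at most
\[
2^{-b}(A_0L+1)(C'N)^{A_0L+1}\le e^{-(\log n)^2/3}
\]
for large $n$. This is $o(H^{-a/k})$.

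Apply this to the functions in \eqref{model}. As $\alpha'/m\ge\alpha/s$, we obtain networks $\hat g_c$ and $\hat G$ with errors $O(H^{-\alpha/s})$. A branch with first filter length $s$ and later filter lengths one evaluates $\sigma(\hat g_c+1)$ on every window. Since $g_c+1\ge0$, this approximates $g_c+1$ with no larger error. Both types of pooling commute with adding a constant and are $1$-Lipschitz for the maximum norm, whatever $d$ is. The head subtracts one from each pooled value, clips it to $[-1,1]$, and applies $\hat G$. Since $G$ is Lipschitz, the total error is $O(H^{-\alpha/s})$. The size is $O(H/b)$, which is less than $n$. Clipping the output gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
By Assumption~\ref{a3}, Lemma~\ref{conc}(b) applies to $h_f=\ell(f,\cdot)-\ell(f^*,\cdot)$ for $f$ with values in $J$, with a constant $C$ depending only on $M$ and $K$. Let $f_H$ be the approximation of $f^*$ from Theorem~\ref{t1} with $H=nr(\alpha)^2$, so that $H^{-\alpha/s}=r(\alpha)$. Comparing the criterion \eqref{fit} at $\hat f$ and $f_H$ gives
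\[
\frac1{2K}\norm{\hat f-f^*}^2+(\lambda-C)q(\hat f)
\le\frac{3K}2\norm{f_H-f^*}^2+(\lambda+C)q(f_H)\lesssim r(\alpha)^2 .
\]
Take $\lambda\ge C+1$. Lemma~\ref{conc}(b) with $h_f=(f-f^*)^2$ then bounds the empirical error.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}
Use \eqref{dec} with $I$ equal to the whole sample, and note that $|\hat\omega-\omega|\le M^2|\hat p-p|$. Given all covariates and treatments, $\hat\omega$ is fixed and the summands of $R_1$ are independent and centred. Theorem~\ref{t2} thus gives $\E R_1^2\lesssim r_p^2/n\le r_p^2r_\mu^2$.

Next apply Lemma~\ref{conc}(a), given the covariates, to $(1-D\omega)(f-\mu)$. With Theorem~\ref{t2} and the Cauchy--Schwarz inequality we obtain, with probability $1-O(1/n)$,
\[
|R_2|\lesssim\E_n(\hat\mu-\mu)^2+q(\hat\mu)\lesssim r_\mu^2,\qquad |R_3|\lesssim r_\mu r_p .
\]
This proves the bound. Finally, $r_\mu^2=o(n^{-1/2})$ if $\beta_\mu>s/2$, and $r_\mu r_p=o(n^{-1/2})$ if $\beta_\mu\beta_p>s^2/4$.
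\end{proof}

\subsection{Proof of Theorem \ref{t4}}

\begin{proof}
It suffices to bound \eqref{dec} for one of the three rotations. Define
\[
\mu^\circ=\tilde\mu+\pi\tilde\omega(\mu-\tilde\mu),
\]
which takes values in $[-3M,3M]$. Let $(a,f^\circ)=(D,\omega)$ for the score $S_\omega$, and $(a,f^\circ)=(1/\tilde\omega,\mu^\circ)$ for $S_\mu$. In both cases $0\le a\le1$, $f^\circ$ takes values in the clipping interval, and
\begin{equation}\label{score}
S(f,g)=S(f^\circ,g)+\E_I[a(f^\circ-f)g].
\end{equation}

\emph{Step 1: a good event.} With probability $1-O(1/n)$, the following four statements hold.

(i) The conclusion of Theorem~\ref{t2} holds for $\tilde\mu$ and $\tilde\omega$.

(ii) For $f^*\in\{\mu,\omega\}$ and all $f\in\cC$ with $\norm f_\infty\le3M$, each of
\[
\norm{f-f^*}^2,\quad\E_B(f-f^*)^2,\quad\E_I(f-f^*)^2,\quad\E_I[D(f-f^*)^2]
\]
is at most a constant times the sum of $q(f)$ and any other one. This follows from Lemma~\ref{conc}(b) and $\pi\ge1/M$.

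(iii) For both scores and all $g\in\cC$,
\[
|S(f^\circ,g)|\le\norm g_*^2+\lambda q(g).
\]
For $S_\omega$ this is Lemma~\ref{conc}(a) given the covariates. For $S_\mu$, put $\zeta=\pi(\mu-\tilde\mu)$, so that $|\zeta|\le2$ and
\[
S_\mu(\mu^\circ,g)=\E_B[\{D(Y-\tilde\mu)-\zeta\}g]+(\E_B-\E_I)[\zeta g].
\]
Lemma~\ref{conc}(a) applies to the first term given the data in $A$ and all covariates. For the second, match each index $i\in B$ with an index $i'\in I$. Condition on the data in $A$ and on the unordered pairs of covariate vectors $\{x_i,x_{i'}\}$. The differences $(\zeta g)(x_i)-(\zeta g)(x_{i'})$ are then independent, symmetric, and bounded by $3\{g(x_i)^2+g(x_{i'})^2\}^{1/2}$, so the lemma applies again. The constants depend only on $M$, which gives (iii) for large enough $\lambda$.

(iv) For all $g\in\cC$,
\[
|\E_I[(D-\pi)(\hat\mu-\mu)g]|\lesssim\norm g_*^2+q(g).
\]
This is Lemma~\ref{conc}(a) given the data in $A\cup B$ and the covariates in $I$, which together determine $\hat\mu$.

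In Steps 2--4 we work on this event.

\emph{Step 2: boosting preserves accuracy and size.} Let $\Psi(f)=\E_I[a(f-f^\circ)^2]$. If $g$ satisfies \eqref{rule}, then \eqref{score} and (iii) give $\E_I[a(f^\circ-f)g]>\norm g_*^2+\lambda q(g)$. Clipping does not increase $\Psi$, so
\[
\Psi\{\clip_J(f+g)\}\le\Psi(f)-2\E_I[a(f^\circ-f)g]+\E_I[ag^2]\le\Psi(f)-2\lambda q(g).
\]
Let $r=r_p$ for the score $S_\omega$ and $r=r_\mu$ for $S_\mu$. By (i), (ii) and $|\tilde\mu-\mu^\circ|\le M|\tilde\mu-\mu|$, the initial value of $\Psi$ is $O(r^2)$. If $g_1,g_2,\dots$ are the added networks and $\hat f$ is the result, it follows that
\[
\Psi(\hat f)+\sum_eq(g_e)\lesssim r^2 .
\]
As $q(g_e)\ge b/n$, there are $o(n)$ steps, so the procedure ends because no $g$ satisfies \eqref{rule}. Step $e$ increases the size by $O(W(g_e))$. Hence $q(\hat f)\lesssim r^2$, and in particular $\hat f\in\cC$. Using (ii), $1/\tilde\omega\ge1/M$ and $|\mu^\circ-\mu|\le M|\tilde\mu-\mu|$, we conclude that
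\begin{equation}\label{acc}
\norm{\hat\omega-\omega}_*^2+q(\hat\omega)\lesssim r_p^2,\qquad
\norm{\hat\mu-\mu}_*^2+q(\hat\mu)\lesssim r_\mu^2 .
\end{equation}

\emph{Step 3: both errors are nearly orthogonal to every network.} At termination, \eqref{rule} fails for $g$ and $-g$. By \eqref{score} and (iii),
\begin{equation}\label{orth}
|\E_I[a(\hat f-f^\circ)g]|\le3\norm g_*^2+3\lambda q(g),\qquad g\in\cC .
\end{equation}
Define the linear functionals $\Lambda_\omega(g)=\E_I[D(\hat\omega-\omega)g]$ and $\Lambda_\mu(g)=\E_I[D(\hat\mu-\mu)g]$. The first is bounded directly by \eqref{orth}. For the second, write
\[
D(\hat\mu-\mu)=(D-\pi)(\hat\mu-\mu)+\frac{\hat\mu-\mu^\circ}{\tilde\omega}
+\Big(\pi-\frac1{\tilde\omega}\Big)(\hat\mu-\tilde\mu).
\]
The first two terms are handled by (iv) and \eqref{orth}. The third is bounded in absolute value by $4M|\tilde\omega-\omega|$, so by (i) and (ii) it contributes $O(r_p\norm g_*)$. Thus, for all $g\in\cC$,
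\begin{equation}\label{lam}
|\Lambda_\omega(g)|\lesssim\norm g_*^2+q(g),\qquad
|\Lambda_\mu(g)|\lesssim\norm g_*^2+q(g)+r_p^2 .
\end{equation}

\emph{Step 4: summing over network sizes.} If $\beta_\mu\ge\beta_p$, let $(\Lambda,\hat f,f^*)=(\Lambda_\omega,\hat\mu,\mu)$. Otherwise let $(\Lambda,\hat f,f^*)=(\Lambda_\mu,\hat\omega,\omega)$. In both cases $R_3=\Lambda(\hat f-f^*)$ and $f^*\in\cF(\gamma)$, possibly with the larger radius. By \eqref{lam}, and by \eqref{acc} with the Cauchy--Schwarz inequality,
\begin{align}
|\Lambda(g)|&\lesssim\norm g_*^2+q(g)+r(\gamma)^2&&\text{for } g\in\cC,\label{L1}\\
|\Lambda(g)|&\lesssim r(\beta)\norm g_\infty&&\text{for all bounded } g.\label{L2}
\end{align}
Put $H_k=2^knr(\gamma)^2$, and let $k^*\ge0$ be the largest $k$ with $H_k\le nr(\beta)^2$. For $k\le k^*$, let $f_k$ be the approximation of $f^*$ from Theorem~\ref{t1} with $H=H_k$. Then
\[
\hat f-f^*=(\hat f-f_0)+\sum_{k<k^*}(f_k-f_{k+1})+(f_{k^*}-f^*).
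\]
All networks in this display have size $o(n)$, so their differences, and multiples of these by elements of $\G$, belong to $\cC$. By \eqref{acc} and \eqref{L1},
\[
|\Lambda(\hat f-f_0)|\lesssim r(\gamma)^2=n^{-1/2}H_0^{1/2-\gamma/s}.
\]
For $k<k^*$, choose an integer power of two $u_k$ within a factor two of $H_k^{\gamma/s}(H_k/n)^{1/2}$. Since $|\log u_k|\lesssim\log n$, we have $u_k\in\G$. The network $g=u_k(f_k-f_{k+1})$ satisfies $\norm g_*^2+q(g)\lesssim H_k/n$, and $r(\gamma)^2\le H_k/n$. Applying \eqref{L1} and dividing by $u_k$ gives
\[
|\Lambda(f_k-f_{k+1})|\lesssim n^{-1/2}H_k^{1/2-\gamma/s}.
\]
Finally, $r(\beta)^2<2H_{k^*}/n$, so \eqref{L2} gives $|\Lambda(f_{k^*}-f^*)|\lesssim n^{-1/2}H_{k^*}^{1/2-\gamma/s}$. Altogether,
\[
|R_3|\lesssim n^{-1/2}\sum_{k=0}^{k^*}H_k^{1/2-\gamma/s}.
\]
For $\gamma>s/2$ the first term dominates, and the bound is of order $r(\gamma)^2$. For $\gamma=s/2$ there are $O(\log n)$ equal terms. For $\gamma<s/2$ the last term dominates; as $H_{k^*}\asymp n^{s/(2\beta+s)}$, the bound is of order $n^{-(\beta+\gamma)/(2\beta+s)}$. Hence $|R_3|\lesssim\delta_n$.

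\emph{Step 5: the linear terms.} Given the data in $A\cup B$ and the covariates in $I$, the fit $\hat\mu$ is fixed and the summands of $R_2$ are independent and centred. If we also condition on the treatments in $I$, the same is true of $\hat\omega$ and $R_1$. By \eqref{acc} and boundedness, $\E R_1^2+\E R_2^2\lesssim r(\beta)^2/n$. Together with Step~4 this proves the stated bound, which is $o(n^{-1/2})$ when $\gamma>s/2$.
\end{proof}

\subsection{Proof of Theorem \ref{t5}}

\begin{proof}
We first take $m\ge4$.

\emph{Step 1: the alternatives.} Let $J_0=[-1,-1/2]$, $J_1=[0,1/2]$ and $J_2=[1/2,1]$. The coordinates of $X$ are independent, with $X_1$ uniform on $J_1$, $X_{s+1}$ uniform on $J_2$, and all others uniform on $J_0$. The windows $U=(X_1,\dots,X_s)$ and $U'=(X_{s+1},\dots,X_{2s})$ are independent and uniform on $Q=J_1\times J_0^{s-1}$ and $Q'=J_2\times J_0^{s-1}$. Every other window has its first coordinate in $J_0$.

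For a constant $\Gamma\ge1$, let $N$ be the smallest even integer with $N\ge\Gamma n^{1/(2\beta+s)}$. The constants $c,c_0,c_1,C$ below do not depend on $\Gamma$. Divide each of $Q,Q'$ into $N^s$ equal cubes, and group these into $k=N^s/2$ pairs. Fix a smooth bump $\eta$ with values in $[0,1]$, supported inside $(0,1)^s$ and equal to one on $[1/4,3/4]^s$. Let $e=(\epsilon,\epsilon')\in\{-1,1\}^{2k}$. Define $u$ on $[-1,1]^s$ by placing rescaled copies of $\epsilon_l\eta$ and $-\epsilon_l\eta$ on the two cubes of the $l$th pair in $Q$, and setting $u=0$ outside $Q$. Define $u'$ in the same way from $\epsilon'$ and $Q'$. Put
\[
F=F_e(X)=\sgn\{u(U)u'(U')\}\min\{|u(U)|,|u'(U')|\}.
\]
The cubes containing $U$ and $U'$ and the relative positions within them are independent. Hence $F_e$ has a symmetric distribution that does not depend on $e$, and $\nu=\E F_e^2\in[4^{-s},1]$. For two sign vectors $e,\bar e$,
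\begin{equation}\label{overlap}
\E[F_eF_{\bar e}]=\nu\rho\rho',\qquad
\rho=\frac1k\sum_l\epsilon_l\bar\epsilon_l,\quad\rho'=\frac1k\sum_l\epsilon'_l\bar\epsilon'_l .
\end{equation}
For a small $c>0$, set $a_p=cN^{-\beta_p}$ and $a_\mu=cN^{-\beta_\mu}$. Under $P_e$, the potential outcomes take values in $\{-1,1\}$ and are independent of $T$ given $X$, with
\[
p=\frac{1-a_pF}2,\qquad\mu_1=0,\qquad\mu_0=\frac{a_\mu F}{1+a_pF}.
\]
Let $P_0$ be the distribution with $p=1/2$ and $\mu_0=\mu_1=0$. It belongs to $\cP_d$.

\emph{Step 2: $P_e$ belongs to $\cP_d$.} To represent $p$, take $(a,\alpha)=(a_p,\beta_p)$ and $h(y)=y$. To represent $\mu_0$, take $(a,\alpha)=(a_\mu,\beta_\mu)$ and $h(y)=y/(1+a_py)$. For $i,j\in\{-1,1\}$, let $h_{ij}(y)=ij\,h(ijy)$ on $[0,1]$. When $c\le1/2$, these functions are increasing, vanish at zero, are at most $2$, and have derivatives of each order bounded uniformly in $n$. Let $u_i=\max(iu,0)$ and $u'_j=\max(ju',0)$. Both are smooth, being sums of disjoint bumps. We have
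\begin{equation}\label{minrep}
h(F)=\sum_{i,j}ij\,\min\{h_{ij}(u_i(U)),\,h_{ij}(u'_j(U'))\},
\end{equation}
because only the term with $i=\sgn u(U)$ and $j=\sgn u'(U')$ can be nonzero.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to zero on $J_0$ and to one on $[0,1]$. Consider the four features
\[
g_{ij}(z)=c_0\chi(z_1)-8a\,h_{ij}\{u_i(z)+u'_j(z)\},\qquad z\in[-1,1]^s .
\]
The derivatives of order $l$ of the second term are $O(aN^l)$, so its H\"older norm of order $\alpha$ is at most $CaN^\alpha=Cc$. Choose $c_0\le1/2$ and then $c\le c_0/16$ so small that every $g_{ij}$ has H\"older norm at most one.

The feature $g_{ij}$ is nonnegative at $U$ and $U'$ and zero at all other windows. Its pooled maximum $y_{ij}$ is therefore $c_0$ minus $8a$ times the corresponding minimum in \eqref{minrep}. Since $\sum_{i,j}ij=0$, we get $a\,h(F)=-\frac18\sum_{i,j}ij\,y_{ij}$. Thus, with their respective features,
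\[
p=\frac12+\frac1{16}\sum_{i,j}ij\,y_{ij},\qquad\mu_0=-\frac18\sum_{i,j}ij\,y_{ij}.
\]
These affine outer functions have H\"older norm at most one for every order $\alpha'\ge1$. They take values in $[1/4,3/4]$ and $[-1/2,1/2]$ on the whole cube. Also $\operatorname{Var}(Y\mid T,X)\ge3/4$. So Assumption~\ref{a2} holds.

\emph{Step 3: separation and distance.} Under $P_0$, $\tau=\tau_\tr=0$. Under $P_e$, the symmetry of $F$ gives $\E Y=0$, $\E T=1/2$ and
\[
\tau=-\theta_0=a_\mu a_p\,\E\frac{F^2}{1-a_p^2F^2}=:\Delta,\qquad\tau_\tr=2\Delta .
\]
The number $\Delta$ does not depend on $e$, and
\begin{equation}\label{sep}
\Delta\ge c_1\Gamma^{-(\beta+\gamma)}n^{-(\beta+\gamma)/(2\beta+s)} .
\end{equation}
The likelihood ratio of one observation is
\[
\frac{dP_e}{dP_0}=1+F_e(X)\{a_p(1-2T)+a_\mu(1-T)Y\}.
\]
Under $P_0$, the expression in braces is independent of $X$, with mean zero and variance $v=a_p^2+a_\mu^2/2$. Put $z=nv\nu/k$. Then $z\le4c^2nN^{-2\beta-s}\le\Gamma^{-(2\beta+s)}/2$. Let $\bar P$ be the average of $P_e^n$ over $e$. By \eqref{overlap}, with $e,\bar e$ independent and uniform,
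\[
1+\chi^2(\bar P,P_0^n)=\E(1+v\nu\rho\rho')^n\le\E\exp(zk\rho\rho')
\le\E\exp(z^2k\rho^2/2)\le(1-z^2)^{-1/2}.
\]
Here we used the independence of $\rho,\rho'$ and the bound $\E\exp(y\rho')\le\exp\{y^2/(2k)\}$. The last inequality follows from the same bound for $\rho$, after writing $\exp(z^2k\rho^2/2)=\E_\xi\exp(z\sqrt k\rho\xi)$ with $\xi$ standard normal. As $z\le1/2$, the $\chi^2$ divergence is at most $z^2$, and the total variation distance satisfies
\begin{equation}\label{tv}
\mathrm{TV}(\bar P,P_0^n)\le\Gamma^{-(2\beta+s)}/4 .
\end{equation}

\emph{Step 4: conclusion.} For any estimator,
\[
\E_{P_0^n}|\tilde\tau|+\E_{\bar P}|\tilde\tau-\Delta|\ge\Delta\{1-\mathrm{TV}(\bar P,P_0^n)\}.
\]
With $\Gamma=1$ this gives the second term in (a). For the first term, compare $P_0$ with the distribution having $p=1/2$, $\mu_1=0$ and $\mu_0=-n^{-1/2}/2$. The effects differ by $n^{-1/2}/2$, and the $\chi^2$ divergence of the samples is $\{1+1/(8n)\}^n-1<1/4$. This proves (a).

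Now let $\gamma\le s/2$. Then \eqref{sep} gives $\sqrt n\Delta\ge c_1\Gamma^{-(\beta+\gamma)}$. Suppose that an estimator as in (b) exists, with $V_n(P)\le\bar V$. For each fixed $\Gamma$,
\[
P_0^n(\tilde\tau\le0)\to\frac12,\qquad
\bar P(\tilde\tau\le0)\le\Phi\big(-c_1\Gamma^{-(\beta+\gamma)}\bar V^{-1/2}\big)+o(1).
\]
By \eqref{tv}, for every $\Gamma\ge1$,
\[
\frac12-\Phi\big(-c_1\Gamma^{-(\beta+\gamma)}\bar V^{-1/2}\big)\le\frac14\Gamma^{-(2\beta+s)} .
\]
As $\Gamma\to\infty$, the left side is of order $\Gamma^{-(\beta+\gamma)}$. Since $\beta+\gamma<2\beta+s$, this is a contradiction, and (b) follows. For $\tau_\tr$ the separations are doubled and the arguments are the same.

\emph{Step 5: two or three features.} For $m\in\{2,3\}$, let $U$ and $U'$ instead be uniform on the unions of the rescaled copies of $[1/4,3/4]^s$, on which the bumps equal one. Then $F=1-|u(U)-u'(U')|\in\{-1,1\}$, and so $\mu_0=a_\mu(F-a_p)/(1-a_p^2)$. The pooled maxima $y_+,y_-$ of the two features $c_0\chi(z_1)\pm8a\{u(z)+u'(z)\}$ have sum $2c_0+8a|u(U)-u'(U')|$. Hence
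\[
aF=a+c_0/4-(y_++y_-)/8 .
\]
Thus $p$ and $\mu_0$ are affine functions of two pooled features, with the same norm and range bounds as in Step~2. Steps~3 and~4 apply with $\nu=1$.
\end{proof}

\end{document}
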